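# The Critical Privacy Budget for Bayesian Inference on Laplace-Privatized Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Under differential privacy (DP), an analyst sees only noisy summaries, so Bayesian inference must integrate over a hidden database. A recent particle filter does this by raising the privacy budget $\epsilon$ from zero, as if it were an inverse temperature. We ask at which budget this path can freeze. For the Laplace mechanism applied to $d$ sums over $n$ independent records, the answer is governed by
$$\kappa=\min\{\epsilon^2d,\ \epsilon^4n\}.$$
Up to polynomial prefactors and powers of $\log n$ in the exponent, (i) the worst-case relaxation time of record imputation is $e^{\kappa}$, (ii) tempering estimates the private likelihood at cost $e^{\kappa}$, and (iii) no algorithm samples the private posterior faster, under the randomized exponential time hypothesis. The critical budget is therefore $\max\{d^{-1/2},n^{-1/4}\}$, up to logarithmic factors. The upper bounds hold for all record distributions and every released value.

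## 1 Introduction

Differential privacy (Dwork et al., 2006) protects a database $x$ by publishing a random summary $s_{dp}\sim m_\epsilon(\cdot\mid x)$. An analyst with a prior $\pi_0$ on a parameter $\theta$ then faces the posterior
$$\pi_\epsilon(\theta\mid s_{dp})\propto\pi_0(\theta)\,p_\epsilon(s_{dp}\mid\theta),\qquad p_\epsilon(s_{dp}\mid\theta)=\mathbb E_\theta\,m_\epsilon(s_{dp}\mid x).$$
The likelihood is an integral over all $n$ confidential records.

Chen, Sanghi and Awan (2025) approach this posterior through a schedule $0=\epsilon_0<\dots<\epsilon_T=\epsilon$, and they estimate the marginal likelihood by a product along the schedule. For the Laplace mechanism, $\epsilon$ is exactly the inverse temperature of a Gibbs measure on databases. Tempering can fail at a phase transition. How far can the budget be raised before any model and any set of queries can produce one?

Privacy alone gives a first answer. By McDiarmid's inequality, importance sampling from the data model has relative second moment at most $e^{n\epsilon^2/2}$, so budgets of order $n^{-1/2}$ are easy. We show that the Laplace mechanism stays easy almost up to $n^{-1/4}$, however many queries are released, and that this exponent is sharp.

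**Our Contributions.** With $\kappa=\min\{\epsilon^2d,\epsilon^4n\}$, we prove that

- record imputation has relaxation time at most $Cn\exp(\kappa\,\mathrm{polylog}\,n)$ on every instance, and at least $e^{\kappa/C}/C$ on some i.i.d. instance (Theorem 1);
- a tempered sampler approximates the private likelihood within the same upper bound, up to polynomial factors, using only simulated records (Theorem 2);
- when $\kappa$ is a positive power of $n$, posterior sampling is NP-hard even with two parameter values, and the exponent $\kappa$ is optimal up to logarithms under the randomized exponential time hypothesis (Theorem 3).

**Organization.** Section 2 fixes the setting. Section 3 presents the algorithm and the results, and Section 4 discusses their limits. All proofs are in Appendix A.

**Related Work.** The first line of related work concerns inference from privatized data. Williams and McSherry (2010) pointed out the difficulty of the private likelihood. Gong (2022) gave an exact rejection sampler, on which Chen et al. (2025) build. Ju et al. (2022) introduced the record updates studied here, bounded their acceptance probability, and proved geometric ergodicity under a bounded-density assumption. Xiong and Ju (2025) obtain explicit convergence rates for two records, and Awan et al. (2026) give large-sample approximations. We know of no earlier computational threshold in the budget for this problem.

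The second line concerns spin systems. Rapid mixing of Ising models is known under a spectral width condition (Eldan et al., 2022), with one large negative eigenvalue (Mikulincer and Sohn, 2025), and under a one-sided condition (Guo et al., 2026). Galanis et al. (2024) prove hardness beyond the spectral width condition. These results concern pairwise interactions, while a Laplace likelihood can couple all records at every order.

Our proof borrows several ideas. The entropy argument adapts displacement convexity on the cube (Ollivier and Villani, 2012; Gozlan et al., 2014). One rounding rule is the self-balancing walk of Alweiss et al. (2021), which we analyze with a telescoping estimate from online regression (Cesa-Bianchi et al., 1996). We also use duplicated variables (Ginibre, 1970) and the passage from spectral independence to a spectral gap (Alev and Lau, 2020; Anari et al., 2020). The new steps are the two bounds on the cost of rounding (Lemmas 4 and 5) and the matching construction (Lemma 6).

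## 2 Background

Throughout, $n\ge2$, $0<\epsilon\le1$, and $\lg=\log_2$. The letter $C$ denotes an absolute constant that may change between occurrences, and $|\cdot|$ is the Euclidean norm.

### 2.1 Differential Privacy

**Definition 1 (Laplace Mechanism: Dwork et al., 2006).** Let $S(x)=\sum_{i=1}^nt_i(x_i)\in\mathbb R^d$, scaled so that $\|t_i(a)-t_i(b)\|_1\le1$ for all $i,a,b$. The Laplace mechanism has density
$$m_\epsilon(s_{dp}\mid x)=(\epsilon/2)^de^{-\epsilon H(x)},\qquad H(x)=\|S(x)-s_{dp}\|_1.$$

Changing one record changes $H$ by at most one, so the mechanism is $\epsilon$-DP. We call the coordinates of $S$ *queries*. Clamped moments, regression cross-products and hierarchical histograms all have this form.

### 2.2 Record Imputation

Given $\theta$, the records are independent with arbitrary laws $P_{\theta,i}$. Their posterior given $\theta$ and $s_{dp}$ is
$$\nu_\epsilon(dx)\propto e^{-\epsilon H(x)}\prod_iP_{\theta,i}(dx_i).$$

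**Definition 2 (Record Chain: Ju et al., 2022, with random scan).** Choose $i$ uniformly, and form $x'$ by replacing $x_i$ with a draw from $P_{\theta,i}$. Move to $x'$ with probability $\min\{1,e^{-\epsilon(H(x')-H(x))}\}$.

The *relaxation time* $\tau$ is the least constant with $\mathrm{Var}_{\nu_\epsilon}(g)\le\tau\,\mathcal E(g)$ for all $g\in L^2(\nu_\epsilon)$. Here $\mathcal E(g)$ is half the expected squared change of $g$ in one stationary step.

## 3 Critical Budget for the Laplace Mechanism

### 3.1 Algorithm

We assume that

- A.1 the records are independent given $\theta$, and each $P_{\theta,i}$ can be sampled;
- A.2 each $t_i$ can be evaluated.

Algorithm 1 keeps the budget schedule and product estimator of Chen et al. (2025), the latter being standard in sequential Monte Carlo (Del Moral et al., 2006). It replaces their rejection step by record updates.

> **Algorithm 1 (Budget Tempering with Record Updates).**
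> **Input:** $\theta$, $s_{dp}$, number of particles $N$, run length $k$.
> 1. For $t=0,\dots,n-1$, draw $N$ independent databases from the data model.
> 2. Move each by $k$ steps of the record chain at budget $\epsilon_t=t\epsilon/n$, holding with probability $1/2$ at each step.
> 3. Let $\hat r_t$ be the average of $e^{-\epsilon H/n}$ over the resulting databases.
>
> **Output:** $\hat p=(\epsilon/2)^d\prod_t\hat r_t$.

**Example 1.** Let query $i$ count record $i$, which is a fair bit, and let no coordinate of $s_{dp}$ lie in $(0,1)$. The rejection step accepts with probability $((1+e^{-\epsilon})/2)^n$. At $\epsilon=n^{-1/3}$ this is $\exp(-\Omega(n^{2/3}))$. But $\kappa=n^{-1/3}$, so Theorem 2 below gives polynomial cost for this workload and every other one.

### 3.2 Relaxation Time

Let $\tau^*(n,d,\epsilon)$ be the supremum of $\tau$ over all instances with at most $n$ records and at most $d$ queries.

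**Theorem 1 (Critical Budget).** *With $\kappa=\min\{\epsilon^2d,\epsilon^4n\}$,*
$$C^{-1}e^{\kappa/C}\le\tau^*(n,d,\epsilon)\le Cn\exp(C\kappa\lg^Cn).$$
*The lower bound holds already for i.i.d. records on a finite space.*

The relaxation time is thus $O(n)$, as without any data, when $\kappa\le\lg^{-C}n$. It can be superpolynomial when $\kappa\ge\lg^2n$.

The construction behind the lower bound explains the two exponents. A query that adds a real quantity $y$ to an integer count has a likelihood that is slightly log-convex in $y$ between integers, with curvature of order $\epsilon^2$. About $\epsilon^{-2}$ such queries create a barrier of height one. A record that feeds $y$ into all of them can contribute only about $\epsilon^2$ to each, so about $\epsilon^{-4}$ records are needed to make $y$ fluctuate by one. The budgets $d$ and $n$ pay for about $\kappa$ such barriers.

The upper bound says that nothing much worse can occur. It rests on the following discrete counterpart of the Brascamp–Lieb inequality.

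**Proposition 1 (Sub-Gaussian Bound).** *Let $w^1,\dots,w^d\in\mathbb R^n$ satisfy $\sum_j|w_i^j|\le1$ for each $i$. Suppose that*
$$U(\sigma)=\epsilon\sum_j|\langle w^j,\sigma\rangle-s_j|$$
*is even on $\{\pm1\}^n$, and let $\mu\propto e^{-U}$. For $\|f\|_\infty\le1$ and $0<\delta\le1/2$,*
$$\log\mathbb E_\mu e^{\langle f,\sigma\rangle}\le\frac{|f|^2}{2(1-\delta)}+\frac{\bar\kappa}{\delta^3},\qquad\bar\kappa=C(\kappa+n^{-1})\lg^Cn.$$

### 3.3 Marginal Likelihood of Privatized Data

**Theorem 2 (Likelihood Estimation).** *Assume A.1 and A.2, and let $\alpha,\eta\in(0,1/2)$. For suitable $N$ and $k$, Algorithm 1 satisfies*
$$|\log\hat p-\log p_\epsilon(s_{dp}\mid\theta)|\le\alpha$$
*with probability at least $1-\eta$. It uses*
$$\mathrm{poly}(n,1/\alpha,\log(1/\eta))\exp(C\kappa\lg^Cn)$$
*record draws and evaluations of $H$. If the parameter set $\Theta$ is finite, then $\pi_\epsilon(\theta,x\mid s_{dp})$ can be sampled within total variation $\alpha$ at cost $\mathrm{poly}(n,|\Theta|,1/\alpha)\exp(C\kappa\lg^Cn)$.*

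**Remark 1.** Suppose that two parameter values give record laws within total variation $\zeta$. Replacing one law at a time shows that their private log-likelihoods differ by at most $2n\epsilon\zeta$. A general $\Theta$ can therefore be divided into cells of diameter $\alpha/(n\epsilon)$ in this metric. Polynomially many cells suffice for a Lipschitz family on a bounded set of fixed dimension.

### 3.4 Hardness above the Critical Budget

Slow mixing of one chain leaves room for other algorithms, which the next theorem rules out. The randomized exponential time hypothesis (rETH) states that 3-SAT with $m$ clauses has no bounded-error algorithm running in time $2^{o(m)}$; see Impagliazzo et al. (2001).

**Theorem 3 (Hardness).** *Fix rationals $0\le a<1/4$ and $b>2a$, and put $\epsilon=1/\lceil n^a\rceil$ and $d=\lceil n^b\rceil$. Consider instances with $\Theta=\{0,1\}$, at most $d$ queries, and at most $n$ i.i.d. records on an explicitly listed finite space. The task is to sample $\theta$ within total variation $1/4$ of $\pi_\epsilon(\theta\mid s_{dp})$.*

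1. *No algorithm does this in time polynomial in $n$ and the input length, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*
2. *Under rETH, no algorithm does this in that time multiplied by $\exp(\kappa/\lg^Cn)$.*

If instead $a>1/4$ or $b<2a$, Theorem 2 solves the task at polynomial cost.

## 4 Discussion and Directions for Future Work

The budget schedule has a high-temperature phase shared by all models with independent records, and for the Laplace mechanism it ends near $\max\{d^{-1/2},n^{-1/4}\}$. This concerns the integral over the database. A difficult posterior in a high-dimensional $\theta$ can remain difficult after its likelihood is available.

We have not optimized the logarithms, so the bounds do not prescribe practical run lengths. In particular, for fixed $d$ and $\epsilon$ our upper bound is only quasi-polynomial in $n$. The lower bounds use real-valued queries and a chosen release. We leave open the critical budget for queries with values in $\{0,1\}$, and for a release drawn from the model.

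## Appendix A. Proofs and Technical Details

We write $A\lesssim B$ for $A\le C(\lg^Cn)B$. The hidden factor never depends on $d$, $\epsilon$, or the parameter $\lambda\in(0,1]$ used below.

### A.1 A Midpoint Coupling

We work in the setting of Proposition 1. Zero rows can be discarded. When one row is under discussion, we drop its index $j$.

**Classes and levels.** For a row $w$, put $L=\|w\|_1$, so that $\sum_jL_j\le n$. Call an entry *negligible* if $|w_i|\le Ln^{-3}$. Sort the other indices into *classes* $c=0,1,\dots$ according to
$$\omega_c/2<|w_i|\le\omega_c:=2^{-c}L.$$
Only nonempty classes are considered. If class $c$ has $k_c$ members, then $\omega_c\le2$ and $k_c\omega_c\le2L$.

Give each index a *level* $\ell(i)\in\{1,\dots,\lceil\lg n\rceil\}$, common to all rows. A *group* $g=(c,\ell)$ consists of the members of class $c$ at level $\ell$. Each row has at most $K:=8\lg^2n$ groups. Let $N_g$ be the size of $g$, and let $N_g^+$ count the members of class $c$ at higher levels. Put
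$$u_g=\max\{1,2^{-\ell}k_c\},\qquad\rho_g=u_g^{-1/2}.$$
A row is *regular* if all its groups satisfy
$$N_g\le20u_g\lg n,\qquad1+N_g^+\ge u_g/(160\lg n).\tag{1}$$

**Lemma 1 (Ordering).** *The levels can be chosen so that the irregular rows have $\sum L_j\le1/n$.*

*Proof.* Draw independent levels with $\Pr(\ell(i)>\ell)=2^{-\ell}$ for $\ell<\lceil\lg n\rceil$. Then $N_g$ is binomial with mean at most $2u_g$. The second condition in (1) is trivial unless $u_g>160\lg n$, and in that case $N_g^+$ is binomial with mean $u_g$. By Chernoff bounds, each condition fails with probability at most $n^{-20}$. A row is therefore irregular with probability at most $2Kn^{-20}\le n^{-2}$. Take expectations and use $\sum_jL_j\le n$. ∎

Fix such levels, and number the indices in order of nondecreasing level.

**The coupling.** Let $\mu_f\propto e^{\langle f,\sigma\rangle-U}$. Generate $X\sim\mu_f$ and $X'\sim\mu_{-f}$ one coordinate at a time, using a common uniform variable at each step. Let $m_i$ and $m_i'$ be their conditional means at step $i$, and define
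$$D=\{i:X_i\ne X_i'\},\qquad q_i=\tfrac12|m_i-m_i'|,\qquad Q=\sum_i\mathbb Eq_i^2.$$
Given the past, $i\in D$ has probability $q_i$.

Set $\xi_i=0$ for $i\notin D$. For $i\in D$, use fresh randomness to draw a sign $\xi_i$ with mean $\beta_i$. We require that $\beta_i$ be an odd function of $(\xi_k)_{k<i}$ and that $\beta_i^2\le\lambda$. Given $(X,X')$, the vectors $\xi$ and $-\xi$ then have the same law. The rounded midpoint and its cost are
$$Y=\tfrac12(X+X')+\xi\in\{\pm1\}^n,\qquad R=\mathbb E\big[U(Y)-\tfrac12U(X)-\tfrac12U(X')\big].$$

**Lemma 2 (Entropy).** $\ \log\mathbb E_\mu e^{\langle f,\sigma\rangle}\le|f|\sqrt Q-\tfrac12(1-\lambda)Q+R$.

*Proof.* Let $I(m)$ be the relative entropy of a sign of mean $m$ with respect to a fair sign, so that $I''\ge1$. Put $\bar m_i=(m_i+m_i')/2$ and
$$G_i(r)=\tfrac12[I(\bar m_i+r)+I(\bar m_i-r)].$$
Let $Z(f)$ be the uniform average of $e^{\langle f,\sigma\rangle-U}$. Since $U$ is even, $Z(f)=Z(-f)$. The Gibbs variational principle is an equality at $\mu_{\pm f}$. Averaging these two equalities and using the chain rule gives
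$$\log Z(f)=\tfrac12\mathbb E\langle f,X-X'\rangle-\tfrac12\mathbb E[U(X)+U(X')]-\sum_i\mathbb EG_i(q_i).$$
The first term is at most $\sum_i|f_i|\mathbb Eq_i\le|f|\sqrt Q$.

Given the whole past, $Y_i$ has mean $\bar m_i+q_i\beta_i$. The variational principle, convexity of $I$, and the symmetry of $\xi$ give
$$\log Z(0)\ge-\mathbb EU(Y)-\sum_i\mathbb EI(\bar m_i+q_i\beta_i)=-\mathbb EU(Y)-\sum_i\mathbb EG_i(q_i\beta_i).$$
The function $G_i(r)-r^2/2$ is even and convex, so $G_i(q_i)-G_i(q_i\beta_i)\ge(1-\lambda)q_i^2/2$. Subtract the second display from the first. ∎

Let $\mathcal G_\ell$ be the history of the construction through level $\ell$. For a row, write $z=\langle w,X\rangle-s$.

**Lemma 3 (Anti-concentration).** *For a regular row, any class $c$, any level $\ell$, and any $\mathcal G_\ell$-measurable $r\ge0$,*
$$\Pr(|z|\le r\mid\mathcal G_\ell)\lesssim(1+r/\omega_c)(\rho_{c,\ell}+\epsilon).$$

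*Proof.* Put $k=N^+_{c,\ell}$. If $k=0$, the claim follows from (1). Otherwise, also condition on all coordinates of $X$ except the $k$ later members of class $c$. Changing signs, assume their weights are positive.

A flip changes $U$ by at most $2\epsilon$. Hence the mean of $X_i$, given any set of other coordinates, lies between $\tanh(f_i-\epsilon)$ and $\tanh(f_i+\epsilon)$. Let $M_i$ be its mean given all the others. Then $1-M_i^2\ge\cosh^{-2}2$. Comparing $M_i$ with the successive conditional means, whose residuals are martingale differences, gives
$$\mathbb E\Big|\sum_i(X_i-M_i)\Big|\le\sqrt k+2\epsilon k,$$
where the sum is over the $k$ free indices.

Let $\chi(z)$ rise linearly from $0$ to $1$ on $[-r-\omega_c,r+\omega_c]$ and be constant on either side. Let $\partial_i\chi\ge0$ be half its increment when $X_i$ goes from $-1$ to $1$. On $\{|z|\le r\}$ we have $\partial_i\chi\ge\omega_c/(4(r+\omega_c))$. Also
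$$\sum_i\mathbb E[(1-M_i^2)\,\partial_i\chi]=\mathbb E\Big[\chi\sum_i(X_i-M_i)\Big]\le\sqrt k+2\epsilon k.$$
Thus the probability is at most $C(1+r/\omega_c)(k^{-1/2}+\epsilon)$. Now apply (1). ∎

### A.2 The Cost of Rounding

For a row, put $z'=\langle w,X'\rangle-s$, $y=(z+z')/2$, $v=(z-z')/2$ and $e=\langle w,\xi\rangle$. Use the symmetry of $\xi$ and the identity $|y+e|+|y-e|=2\max\{|y|,|e|\}$. The row's contribution to $R/\epsilon$ is
$$\mathbb E\big[\max\{|y|,|e|\}-\max\{|y|,|v|\}\big]\le\mathbb E\big(|e|-\max\{|z|/2,|v|\}\big)_+.$$
Delete the negligible entries from the sums $e$ and $v$, and call the resulting positive part $\Gamma$. The deletion costs at most $2Ln^{-2}$, and $\Gamma\le L$. By Lemma 1,
$$R\le\epsilon\sum_{j\text{ regular}}\mathbb E\Gamma_j+3/n.\tag{2}$$
All rows from now on are regular.

Write $e=\sum_ge_g$ with $e_g=\sum_{i\in g}w_i\xi_i$. If $g$ maximizes $|e_g|$, then
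$$\Gamma\le B_g:=K|e_g|\,\mathbf 1\{|z|\le2K|e_g|\}.\tag{3}$$
For any group $g=(c,\ell)$, the sum $e_g$ is $\mathcal G_\ell$-measurable. Lemma 3 therefore gives
$$\mathbb E[B_g\mid\mathcal G_\ell]\lesssim(|e_g|+e_g^2/\omega_c)(\rho_g+\epsilon).\tag{4}$$
Define $a_g=\sum_{i\in g}|w_i|\mathbb Eq_i$ and $Q_g=\sum_{i\in g}|w_i|\mathbb Eq_i^2$. Cauchy–Schwarz, (1), and the bound on the column sums give
$$\mathbb E|e_g|\le a_g\le\sqrt{LQ_g},\qquad a_g\rho_g\lesssim\sqrt{\omega_cQ_g},\qquad\sum_j\sum_gQ_g\le Q.\tag{5}$$

**Lemma 4 (Balanced Signs).** *There is an admissible rule $\beta$ with $R\lesssim\lambda Q+\epsilon^2d/\lambda+1/n$.*

*Proof.* Define vectors $b_i$ with one coordinate for each pair $(j,g)$. This coordinate is $w_i^j/\sqrt{\omega_c}$ if $i$ belongs to the group $g=(c,\ell)$ of row $j$, and zero otherwise. Then $|b_i|^2\le\sum_j|w_i^j|\le1$. Put
$$\gamma=8\lambda^{-1}\lg n,\qquad V_i=\sum_{k\le i}\xi_kb_k,\qquad\beta_i=-\langle V_{i-1},b_i\rangle/\gamma.$$
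The rule *fails* at the first step where this formula gives $\beta_i^2>\lambda$. From that step on, use $\beta_i=0$. The resulting rule is odd in the earlier signs.

Condition on $(X,X')$. Let $\zeta_i=\xi_i-\beta_i$ if $i\in D$ and there is no failure through step $i$, and let $\zeta_i=0$ otherwise. These are martingale differences, each with conditional range of length at most two. Define $\tilde V_0=0$ and
$$\tilde V_i=A_i\tilde V_{i-1}+\zeta_ib_i,\qquad A_i=\mathrm{Id}-\mathbf 1\{i\in D\}\,b_ib_i^\top/\gamma.$$
Before failure, $\tilde V_i=V_i$.

Fix a time $k$ and a vector $p$. Put $p_k=p$, $p_{i-1}=A_ip_i$, and $r_i=\mathbf 1\{i\in D\}\langle p_i,b_i\rangle$. Then $\langle p,\tilde V_k\rangle=\sum_{i\le k}r_i\zeta_i$. Expanding squares and using $|b_i|^2\le\gamma$ gives
$$|p_{i-1}|^2\le|p_i|^2-r_i^2/\gamma,\qquad|p_{i-1}-p|^2\le|p_i-p|^2-\big(r_i^2-2r_i\langle p,b_i\rangle\big)/\gamma.$$
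Sum both inequalities, and apply Cauchy–Schwarz to the second. This yields
$$\sum_{i\le k}r_i^2\le\min\Big\{\gamma|p|^2,\ 4\sum_{i\in D}\langle p,b_i\rangle^2\Big\}.\tag{6}$$

Take $p=b_{k+1}$. By Azuma–Hoeffding and a union bound, failure has probability at most $2ne^{-\gamma\lambda/2}\le2n^{-3}$. Since $\sum_j\Gamma_j\le n$, failure contributes at most $1/n$ to (2).

Next let $p$ be the coordinate vector of $(j,g)$, and let $F_\ell\in\mathcal G_\ell$ be the event of no failure through level $\ell$. By (6),
$$\mathbb E[e_g^2/\omega_c;F_\ell]\le\min\{\gamma,4a_g\},\qquad\mathbb E[|e_g|;F_\ell]\le\min\{\sqrt{2\gamma},a_g\}.$$
Then (4) and (5) give
$$\epsilon\,\mathbb E[B_g;F_\ell]\lesssim\epsilon a_g\rho_g+\epsilon^2\gamma\lesssim\lambda Q_g+\epsilon^2/\lambda.$$
Sum over the at most $Kd$ groups. ∎

When $d$ is large, we cannot afford a fixed charge for each row. The next proof uses the fact that a row with only one disagreement costs nothing.

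**Lemma 5 (Fair Signs).** *For $\beta\equiv0$, we have $R\lesssim\lambda Q+\epsilon^4n/\lambda^3+1/n$.*

*Proof.* Call a class *heavy* if $\omega_c>\epsilon^2L/\lambda^2$, and *light* otherwise. Use the same words for its groups and members. A heavy class has $k_c\le2/\epsilon^2$, so
$$\epsilon\le\sqrt2\,\rho_{c,\ell}\qquad\text{for heavy }c\text{ and all }\ell.\tag{7}$$

*Step 1: light groups.* With fair signs, $\mathbb Ee_g^2\le\omega_ca_g$. For light $g$, (4) and (5) give
$$\epsilon\,\mathbb EB_g\lesssim\big(\epsilon\sqrt{\omega_c}+\epsilon^2\sqrt L\big)\sqrt{Q_g}\le\lambda Q_g+\epsilon^4L/\lambda^3.$$
The sum over light groups and rows obeys the claimed bound.

*Step 2: heavy groups are charged to pairs.* Let $i$ lie in a heavy class $c$, let $k\ne i$ lie in any class $c'$, and put $\ell=\max\{\ell(i),\ell(k)\}$. Define
$$J^j_{ik}=\min\big\{\min(\omega_c,\omega_{c'})\,\rho_{c,\ell},\ \ \omega_c(\rho_{c',\ell}+\epsilon)\big\}.\tag{8}$$
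All other entries of $J^j$ are zero. Suppose that $\Gamma>0$ and that the maximizing group $g$ in (3) is heavy.

If $|D\cap g|\ge2$, use $\Gamma\le B_g\mathbf 1\{|D\cap g|\ge2\}$. By (4) and (7), the conditional mean of this bound is
$$\lesssim\omega_c\rho_g|D\cap g|(|D\cap g|-1)=\sum_{i\ne k\in D\cap g}J_{ik}^j.$$

If $D\cap g=\{i\}$, then $\Gamma\le K\omega_c$ and $|z|\le2K\omega_c$. Also $\Gamma\le|e|-|v|\le2\sum_{k\in D\setminus\{i\}}|w_k|$, where the sum omits negligible entries. Writing $c(k)$ for the class of $k$, we get
$$\Gamma\le2K\sum_{k\ne i}\min(\omega_c,\omega_{c(k)})\,\mathbf 1\{i,k\in D,\ |z|\le2K\omega_c\}.$$
For each pair, $\{i,k\in D\}$ belongs to $\mathcal G_\ell$, with $\ell$ as in (8). Apply Lemma 3 once with class $c$, using (7), and once with class $c(k)$. The pair's term has mean $\lesssim J_{ik}^j\Pr(i,k\in D)$.

The total contribution of the heavy groups to (2) is therefore
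$$\lesssim\sum_{i<k}J_{ik}\Pr(i,k\in D),\qquad J=\epsilon\sum_j\big(J^j+(J^j)^\top\big).\tag{9}$$

*Step 3: $\|J\|_{\rm op}\lesssim\lambda$.* Fix a row, a heavy class $c$, a class $c'$, and a level $\ell$. By (1), the number of pairs whose larger level is $\ell$ is at most
$$N_{c,\ell}k_{c'}+k_cN_{c',\ell}\lesssim u_{c,\ell}k_{c'}+k_c.$$
The first bound in (8) shows that, over these pairs,
$$\sum\frac{(J^j_{ik})^2}{|w_i||w_k|}\lesssim\frac{\min(\omega_c,\omega_{c'})}{\omega_c}(k_{c'}+k_c)\le\frac{4L}{\omega_c}\le\frac{4\lambda^2}{\epsilon^2}.$$
There are $\lesssim1$ triples $(c,c',\ell)$. So for all $p,p'\in\mathbb R^n$, Cauchy–Schwarz gives
$$\epsilon|p^\top J^jp'|\lesssim\lambda\Big(\sum_i|w_i^j|p_i^2\Big)^{1/2}\Big(\sum_k|w_k^j|p_k'^2\Big)^{1/2}.$$
Sum over $j$, using Cauchy–Schwarz again and $\sum_j|w_i^j|\le1$.

*Step 4: the numbers $\Phi_i=\sum_{k>i}J_{ik}^2$ satisfy $\sum_i\Phi_i^2\lesssim\epsilon^4n$.* Fix a row and an index $i$ in class $c$. For $k>i$, the larger level is $\ell(k)$. The first bound in (8) and $N_g\rho_g^2\lesssim1$ give $\sum_{k>i}(J^j_{ki})^2\lesssim w_i^2$.

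If $i$ is heavy, we must also sum $(J_{ik}^j)^2$ over the later indices $k$ in each group $(c',\ell)$. When $\rho_{c',\ell}\ge\epsilon$, the second bound in (8) gives $\lesssim\omega_c^2$. Otherwise $u_{c',\ell}=2^{-\ell}k_{c'}$, and multiplying the two bounds in (8) gives
$$\lesssim2^{-\ell}k_{c'}\cdot\omega_{c'}2^{\ell/2}k_c^{-1/2}\cdot\epsilon\omega_c\lesssim\epsilon\omega_cL/\sqrt{k_c}.$$
Put $h_i=1+\epsilon L/(\omega_c\sqrt{k_c})$ for heavy $i$, and $h_i=1$ otherwise. We have shown that $\sum_{k>i}(J^j_{ik}+J^j_{ki})^2\lesssim w_i^2h_i$. Moreover,
$$\sum_i|w_i|h_i^2\lesssim L+\sum_{c\text{ heavy}}\epsilon^2L^2/\omega_c\lesssim L.$$
Restore the row index. The inequalities of Minkowski and Jensen give
$$\sum_i\Phi_i^2\lesssim\epsilon^4\sum_i\Big(\sum_j|w_i^j|(h_i^j)^{1/2}\Big)^4\le\epsilon^4\sum_{i,j}|w_i^j|(h_i^j)^2\lesssim\epsilon^4n.$$

*Step 5: summing the pairs.* The variables $\zeta_i=\mathbf 1\{i\in D\}-q_i$ are martingale differences with $\mathbb E\zeta_i^2\le\mathbb Eq_i$. The sum in (9) equals
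$$\mathbb E\sum_{i<k}J_{ik}q_iq_k+\mathbb E\sum_kq_k\sum_{i<k}J_{ik}\zeta_i.$$
The first term is at most $\|J\|_{\rm op}Q\lesssim\lambda Q$. The second is at most
$$\sqrt Q\Big(\sum_i\Phi_i\mathbb Eq_i\Big)^{1/2}\le Q^{3/4}\Big(\sum_i\Phi_i^2\Big)^{1/4}\lesssim\lambda Q+\epsilon^4n/\lambda^3,$$
by Step 4 and Young's inequality. ∎

*Proof of Proposition 1.* Use Lemma 4 if $\kappa=\epsilon^2d$, and Lemma 5 otherwise. In both cases
$$R\le A\big(\lambda Q+(\kappa+n^{-1})/\lambda^3\big),\qquad A=C\lg^Cn\ge1.$$
Take $\lambda=\delta/(3A)$. Lemma 2 bounds the log moment generating function by
$$|f|\sqrt Q-\tfrac12(1-\delta)Q+27A^4(\kappa+n^{-1})/\delta^3.$$
Maximize over $Q\ge0$. ∎

### A.3 Upper Bounds

*Proof of the upper bound in Theorem 1.*

*Step 1: variance on the cube.* In the setting of Proposition 1, we claim that
$$\mathbb E_\mu\langle f,\sigma\rangle^2\le\Lambda|f|^2\quad\text{for all }f,\qquad\Lambda=1+C(\bar\kappa^{1/5}+\bar\kappa).\tag{10}$$
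Let $|f|=1$. If $\bar\kappa\le2^{-5}$, apply the proposition to $\sqrt\delta f$ with $\delta=\bar\kappa^{1/5}$. Since $\mu$ is symmetric,
$$1+\tfrac\delta2\mathbb E\langle f,\sigma\rangle^2\le\mathbb E\cosh(\sqrt\delta\langle f,\sigma\rangle)\le1+\tfrac\delta2+C\delta^2.$$

Otherwise put $r^2=\max\{1,\bar\kappa\}$. Let $f'$ be $f$ with its entries of magnitude above $1/r$ set to zero. The removed entries have $\ell_1$ norm at most $r$. With $\delta=1/2$, the proposition gives $\mathbb E\cosh(r\langle f',\sigma\rangle)\le e^{9r^2}$. Convexity of $y\mapsto\cosh\sqrt y$ implies $\mathbb E\langle f',\sigma\rangle^2\le100r^2$. Hence $\mathbb E\langle f,\sigma\rangle^2\le121r^2$, which proves (10).

*Step 2: general records.* Draw $x,x'$ independently from $\nu_\epsilon$. For $\sigma\in\{\pm1\}^n$, exchange $x_i$ and $x_i'$ wherever $\sigma_i=-1$. These exchanges preserve the product of the two data models. The posterior weight of the exchanged pair is $e^{-U(\sigma)}$, where
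$$U(\sigma)=\epsilon\|y+W\sigma\|_1+\epsilon\|y-W\sigma\|_1.$$
Here $y=\frac12(S(x)+S(x'))-s_{dp}$, and $W$ has columns $\frac12(t_i(x_i)-t_i(x_i'))$. Applying an exchange drawn from $\mu\propto e^{-U}$ therefore preserves $\nu_\epsilon\otimes\nu_\epsilon$.

This $U$ satisfies Proposition 1 with $2d$ rows, which changes only the constants. Apply (10) to $f_i=g_i(x_i)-g_i(x_i')$, and average over $(x,x')$. For all square-integrable $g_i$, we obtain
$$\mathrm{Var}\Big(\sum_ig_i(x_i)\Big)\le\Lambda\sum_i\mathrm{Var}\,g_i(x_i).\tag{11}$$
This remains true after conditioning on any set of records, since their laws may be replaced by point masses.

*Step 3: the spectral gap.* Taking $g_i=\mathbb E[g\mid x_i]$ in (11) and using Cauchy–Schwarz gives $\sum_i\mathrm{Var}\,\mathbb E[g\mid x_i]\le\Lambda\,\mathrm{Var}\,g$. Let $\varphi(k)$ be the average of $\mathbb E\,\mathrm{Var}(g\mid x_{I^c})$ over sets $I$ of size $k$. The conditional form of the last inequality yields
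$$\varphi(k-1)\ge(1-\Lambda/k)\,\varphi(k).$$
Iterating down to $k_0=\min\{n,\lceil2\Lambda\rceil\}$ gives $\mathrm{Var}\,g=\varphi(n)\le n^\Lambda\varphi(k_0)$.

A conditional law of $k_0$ records has a density, relative to their product law, that varies by a factor of at most $e^{\epsilon k_0}$. Its variance is at most the supremum of that density times the product variance. Its Metropolis flow is at least the infimum times the product flow. The Efron–Stein inequality thus gives $\varphi(k_0)\le k_0e^{\epsilon k_0}\mathcal E(g)$.

Since $k_0\le3\Lambda$, we conclude that $\tau\le(e^6n)^\Lambda$. Finally,
$$(\Lambda-1)\log(e^6n)\le C(1+\bar\kappa\lg^5n)\le C+C\kappa\lg^Cn.$$
The bound increases with $n$ and $d$, so it covers smaller instances as well. ∎

*Proof of Theorem 2.* Put $Z_t=\mathbb E_\theta e^{-\epsilon_tH}$. Then $Z_0=1$ and $Z_{t+1}/Z_t=\mathbb E_{\nu_{\epsilon_t}}e^{-\epsilon H/n}$. The integrand varies by a factor of at most $e$. Take $N=\lceil Cn^2\alpha^{-2}\log(n/\eta)\rceil$. With exact samples, Hoeffding's inequality would make all $n$ ratios accurate to a factor $e^{\pm\alpha/n}$, with probability at least $1-\eta/2$.

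Let $\bar\tau$ be the upper bound in Theorem 1, which also holds at every smaller budget. The data model has density at most $e^n$ relative to $\nu_{\epsilon_t}$. After $k=\lceil2\bar\tau(n+\log(2nN/\eta))\rceil$ lazy steps, each particle is within total variation $\eta/(2nN)$ of its target. Coupling with exact samples proves the first claim.

For finite $\Theta$, estimate every likelihood with accuracy $\alpha/8$ and failure probability $\alpha/(4|\Theta|)$. Draw $\theta$ from the resulting weights, and run the record chain to within total variation $\alpha/4$. ∎

### A.4 Lower Bounds

**A double well.** For $G\sim\mathrm{Poisson}(1)$, define the even function
$$\psi(y)=\mathbb Ee^{-\epsilon|G-1/2+y|/2}\cdot\mathbb Ee^{-\epsilon|G-1/2-y|/2}.$$
For $|y|\le1/2$, separating $G=0$ from $G\ge1$ gives
$$\psi(y)=p_0^2+p_1^2+2p_0p_1\cosh(\epsilon y),\qquad e^{-5/4}\le p_0\le p_1\le1.$$
Hence $e^{-3}\epsilon^2y\le(\log\psi)'(y)\le\epsilon^2y$ on $(0,1/2)$.

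For almost every $y>1/2$, the derivative is $-\epsilon$ times the probability of $G<y+1/2$ under the Poisson law tilted by $e^{-\epsilon|G-1/2-y|/2}$. That probability is at least $e^{-2}$ when $y\le1$. So $\psi$ has maximum $\psi_*=\psi(1/2)\ge e^{-3}$. For an absolute $c_1\in(0,1]$ and any $0<\iota\le1/8$,
$$\psi(y)\le\psi_*e^{-c_1\epsilon^2}\ \text{ if }\big||y|-\tfrac12\big|\ge\tfrac18,\qquad\psi(y)\ge\psi_*e^{-\iota\epsilon^2}\ \text{ if }\tfrac12-2\iota\le|y|\le\tfrac12.\tag{12}$$

**The instance.** Fix an integer $B\ge1$, a constant $\alpha\in(0,1]$, and a rational $0<\iota\le\min\{1/8,c_1\alpha/4\}$. Let $A_1,\dots,A_M$ be affine forms in $N\le M$ variables $y_v$. Assume that the absolute coefficients of each variable sum to at most $B$.

A form is *violated* at $y$ if $\big||A_k(y)|-\frac12\big|\ge\frac18$. Call $y$ *bad* if it violates at least $\alpha M$ forms. Call the system *solvable* if there is $y^*\in[-\frac12,\frac12]^N$ such that
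$$\tfrac12-2\iota\le|A_k(y)|\le\tfrac12\quad\text{for all }k,\text{ whenever }\|y-y^*\|_\infty\le\iota/3.$$

Put $T=\lceil C_1/\epsilon^2\rceil$ and $\eta=1/(2BT)$, where $C_1$ is a large constant depending on $\alpha$ and $\iota$. There are $2TM$ queries, indexed by $(k,\varsigma,r)\in[M]\times\{\pm1\}\times[T]$. There are two kinds of record types.

- Each query has a *counter* type of intensity one. It contributes $1/2$ to that query and zero to the others.
- Each variable $v$ has types $(v,+)$ and $(v,-)$, each of intensity $\eta^{-2}$. Type $(v,\pm)$ contributes $\pm\varsigma\eta/2$ times the coefficient of $y_v$ in $A_k$ to query $(k,\varsigma,r)$.

Every type has $\ell_1$ norm at most $1/2$, so the sensitivity is at most one. Records are i.i.d., with probabilities proportional to the intensities. The total intensity is $I\le10B^2T^2M$.

Release the value $(1/2-\varsigma A_k(0))/2$ for query $(k,\varsigma,r)$. Let $y_v$ be $\eta$ times the count of $(v,+)$ minus $\eta$ times the count of $(v,-)$. If the query's counter appears $G$ times, its residual is $(G-1/2+\varsigma A_k(y))/2$.

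For $m$ records, write $Z_m(F)=\mathbb E[e^{-\epsilon H};F]$ and $Z_m=\mathbb Ee^{-\epsilon H}$. Let $\varpi_m$ be the $\mathrm{Poisson}(I)$ mass at $m$, and put
$$\Psi=\psi_*^{TM},\qquad\Xi=c_1\alpha\epsilon^2TM.$$

**Lemma 6 (Encoding).** *There are constants $C_1$ and $c_2>0$ such that, if $M\le c_2\kappa$, the instance has at most $d$ queries, $\Xi\ge2M$, and*
$$\sum_m\varpi_mZ_m(y\text{ is bad})\le\Psi e^{-\Xi}.$$
*If the system is solvable, then also $\sum_{m\le n}\varpi_mZ_m\ge\frac12\Psi e^{-\Xi/2}$.*

*Proof.* With a $\mathrm{Poisson}(I)$ number of records, the type counts are independent Poisson variables. Averaging over the counters leaves the weight $\prod_k\psi(A_k(y))^T$. The first inequality follows from (12).

The $y_v$ are independent, and their law tends to $N(0,2)$ as $T\to\infty$. For large $C_1$, the event $\|y-y^*\|_\infty\le\iota/3$ thus has probability at least $e^{-C_\iota M}$, where $C_\iota$ depends only on $\iota$. Enlarge $C_1$ so that $\Xi\ge\max\{2,4C_\iota\}M$. By (12),
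$$\sum_m\varpi_mZ_m\ge\Psi e^{-\iota\epsilon^2TM-C_\iota M}\ge\Psi e^{-\Xi/2}\ge e^{-4TM}.$$
Choose $c_2$ so that $M\le c_2\kappa$ implies $2TM\le d$ and $60B^2T^2M\le n$. Then $n\ge6I$, and the terms with $m>n$ sum to at most $2^{-n}\le\frac12e^{-4TM}$. ∎

*Proof of the lower bound in Theorem 1.* Take $B=\alpha=1$ and $N=M=\lfloor c_2\kappa\rfloor$. We may assume $M\ge2$, because $\tau\ge1/2$ for every nondegenerate instance. Let every form be the average $\bar y$ of the variables. The system is solvable with $y_v^*=1/2-\iota$. By Lemma 6, for some $m\le n$ the posterior with $m$ records satisfies
$$\nu_\epsilon(|\bar y|\le3/8)\le2e^{-\Xi/2}\le2e^{-M}.$$
Exchange $(v,+)$ with $(v,-)$, and exchange the counters of $(k,1,r)$ and $(k,-1,r)$. This preserves the posterior and negates $\bar y$. So $g=\mathrm{sign}(\bar y)$ has mean zero and variance at least $1/2$.

One update moves $\bar y$ by at most $2\eta\le1/4$. It can change $g$ only from a state with $|\bar y|\le3/8$. Hence $\mathcal E(g)\le4e^{-M}$ and $\tau\ge e^M/8$. ∎

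*Proof of Theorem 3.* We use the quasi-linear PCP theorem (Dinur, 2007), followed by the degree reduction of Papadimitriou and Yannakakis (1991). These give constants $B_0,C_0,\alpha_0>0$ and a polynomial-time map with the following properties. A 3-CNF formula with $m_0$ clauses becomes one with $O(m_0\lg^{C_0}m_0)$ clauses, in which each variable occurs at most $B_0$ times. Satisfiable formulas remain satisfiable. For an unsatisfiable input, every assignment violates at least an $\alpha_0$ fraction of the output clauses.

Take $B=B_0+2$ and $\alpha=\alpha_0/(6B_0)$. Represent literals by $\pm y_v$, with positive meaning true. For each clause with literals $l_1,l_2,l_3$, add a variable $y_z$ and the forms
$$l_1+l_2+y_z,\qquad l_3-y_z-(\tfrac12-\iota).$$
Also include the form $y_v$ for every variable, old or new. Then $M$ is at most six times the number of clauses.

A clause is satisfied exactly when the sign of $y_z$ can be chosen so that neither of its two forms has three terms of the same sign. A satisfying assignment therefore gives a point $y^*$ at which all coordinates and all forms equal $\pm(1/2-\iota)$. The system is then solvable.

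Conversely, given any $y$, assign truth values by signs. Suppose that the two forms of a clause and the forms of its variables are all unviolated. Three terms of one sign would sum to more than $9/8$ in magnitude, so the clause is satisfied. Each form is attached to at most $B_0$ clauses. For an unsatisfiable input, every $y$ is therefore bad.

We have $\kappa\asymp n^{\min\{b-2a,\,1-4a\}}$, with a positive exponent. Let $n$ be least with $M\le c_2\kappa$. Then $\kappa=O(M)$ and $\lg n\asymp\lg M$.

For each $m\le n$, form a two-point model with $m$ records. Under $\theta=1$, use the instance above. Under $\theta=0$, every record contributes zero to every query. The likelihood ratio is $Z_me^{\epsilon\|s_{dp}\|_1}$. Choose rational prior odds within a factor of two of
$$\varpi_m\,e^{3\Xi/4-\epsilon\|s_{dp}\|_1}/\Psi.$$
These can be computed in polynomial time. The posterior odds of $\theta=1$ are then within a factor of two of $\varpi_mZ_me^{3\Xi/4}/\Psi$.

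By Lemma 6, an unsatisfiable input gives posterior odds at most $2e^{-\Xi/4}$ for every $m$. A satisfiable input gives odds at least $e^{\Xi/4}/(4(n+1))$ for some $m$. For large $M$, these bounds are below $1/99$ and above $99$, respectively.

Running the assumed sampler $O(\log n)$ times for each $m$ therefore decides satisfiability with bounded error; the case $m=0$ is computed directly. This proves the first claim. With $C\ge C_0+1$, a sampler as in the second claim would decide 3-SAT in time $2^{o(m_0)}$. ∎
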